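# Sharp Bounds and Identification Criteria for Probabilities of Causation with Continuous and Vector Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probabilities of causation* (PoC) measure how far a treatment is necessary or sufficient for an outcome. Kawakami, Kuroki and Tian (2024) defined them for continuous and vector variables and gave identification formulas under monotonicity. We determine sharp bounds on all of these PoC when monotonicity may fail by a prescribed amount, which can depend on the threshold and on the treatments compared. The upper bound is a shortest-path distance computed from the conditional CDFs. The lower bound separates into two one-sided problems, which we solve explicitly for any number of hypothetical terms under exact monotonicity. We also give a necessary and sufficient condition for point identification and treat evidence of probability zero. The 2024 theorem for the three basic PoC is a special case. In contrast, the 2024 formulas with evidence or several hypothetical terms do not follow from monotonicity of the potential outcomes in general, and we determine exactly when they do.

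## 1 Introduction

The probabilities of necessity (PN), of sufficiency (PS), and of necessity and sufficiency (PNS) were introduced for binary variables by Pearl (1999). Tian and Pearl (2000) found their sharp bounds and studied their identification under monotonicity. Mueller and Pearl (2023) allowed monotonicity to fail with probability at most $\varepsilon$. Li and Pearl (2024) bounded PoC for multi-valued variables, and Shu and Li (2026) proved sharp closed-form bounds for that setting without monotonicity.

Kawakami, Kuroki and Tian (2024), hereafter KKT, treated continuous and vector variables. Their Theorem 4.2 identifies PNS, PN, and PS under monotonicity over the potential outcomes. Their Theorems 5.1–5.3 state formulas for PNS with evidence and with multi-hypothetical terms. They left open the problem of bounding these PoC when monotonicity fails.

Later work covers two treatments or finite domains. Zhang et al. (2025) studied PN for ordinal outcomes. The closest result is that of Chaoge et al. (2026), who sharply bounded PN with two thresholds for a binary treatment satisfying $Y_0\le Y_1$. The underlying extremal coupling is due to Arnold et al. (2020) and Nutz and Wang (2022), and is related to the Bertino copula (Fredricks and Nelsen, 2002). For finite domains, Hashimoto et al. (2026) handle many monotonicity assumptions with a linear program whose size is exponential in the number of treatments. Koch and Imai (2026) characterize the finite support restrictions that give identification for every data distribution. These papers already show that monotonicity does not determine the joint law of non-binary potential outcomes.

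In this paper, we address the bounding problem in the generality of KKT: any set of treatments, any totally ordered outcome, and any number of hypothetical terms. We allow an arbitrary tolerance for violations of monotonicity at each threshold and each pair of treatments. Theorem 3.1 gives sharp bounds on PNS, PN, and PS. Our main results, Theorems 4.1 and 4.2, give sharp bounds on the variants.

We then characterize point identification (Theorem 4.3) and treat the observed value of a continuous outcome as evidence (Theorem 4.4). Finally, we apply the results to additive noise models. There, a PNS that KKT Theorem 5.2 evaluates as $0.383$ has identified set $[0,0.383]$ under that theorem's hypotheses. The same PNS becomes identified when monotonicity extends over a richer set of treatments.

## 2 Background and Notation

The treatment $X$, outcome $Y$, and covariates $C$ are vectors with discrete or continuous coordinates. The domains $\Omega_X$ and $\Omega_Y$ are Borel sets. We write $a^+=\max\{a,0\}$, and $\vee$ and $\wedge$ for maximum and minimum.

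**Total order and cuts.** Let $\prec$ be a total order on $\Omega_Y$ with Borel graph, such as the lexicographical order. A *cut* is one of the sets
$$(\prec y)=\{z:z\prec y\},\qquad (\preceq y)=\{z:z\preceq y\},\qquad \emptyset,\qquad \Omega_Y.$$
We index the cuts by $T=(\Omega_Y\times\{0,1\})\cup\{\emptyset,\Omega_Y\}$, ordered lexicographically with $\emptyset$ first and $\Omega_Y$ last. Thus $t\le t'$ implies $t\subseteq t'$.

**Structural causal models (SCM).** We consider SCMs
$$Y:=f_Y(X,C,U),\qquad X:=f_X(C,U_X),\qquad C:=f_C(U_C)$$
with universally measurable structural functions. The potential outcomes are $Y_x=f_Y(x,C,U)$. We fix a value $c$, and all probabilities below are conditional on $C=c$.

**Assumption 2.1** (Conditional exogeneity). $X\perp\!\!\!\perp U\mid C$.

Let $\mu_x$ be the law of $Y$ given $X=x$, a Borel kernel. As in KKT, we take $\mu_x$ to be known and equal to the law of $Y_x$ for every $x\in\Omega_X$. Put $\rho(t;x)=\mu_x(t)$ and $\rho(y;x)=\rho((\prec y);x)$.

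**Probabilities of causation.** KKT define
$$\begin{aligned}
\mathrm{PNS}(y;x_0,x_1)&=\mathbb P(Y_{x_0}\prec y\preceq Y_{x_1}),\\
\mathrm{PN}(y;x_0,x_1)&=\mathbb P(Y_{x_0}\prec y\mid y\preceq Y,X=x_1),\\
\mathrm{PS}(y;x_0,x_1)&=\mathbb P(y\preceq Y_{x_1}\mid Y\prec y,X=x_0).
\end{aligned}$$
Their PNS with multi-hypothetical terms is
$$\mathrm{PNS}(\bar y;\bar x)=\mathbb P(Y_{x_{i-1}}\prec y_i\preceq Y_{x_i}\text{ for }i=1,\dots,P).$$
PNS *with evidence* $(y',x')$ conditions further on $Y=y'$ and $X=x'$.

KKT Assumption 4.2 (monotonicity over $Y_x$) requires that, for all $x_0,x_1,y$, at least one of $\mathrm{PNS}(y;x_0,x_1)$ and $\mathrm{PNS}(y;x_1,x_0)$ is zero. Under this assumption, exogeneity, and a common support condition, KKT Theorem 4.2 gives
$$\mathrm{PNS}=(\rho(y;x_0)-\rho(y;x_1))^+,\qquad \mathrm{PN}=\frac{\mathrm{PNS}}{1-\rho(y;x_1)},\qquad \mathrm{PS}=\frac{\mathrm{PNS}}{\rho(y;x_0)}.\tag{1}$$
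Under the same hypotheses, KKT Theorem 5.2 asserts
$$\mathrm{PNS}(\bar y;\bar x)=\Big(\min_i\rho(y_i;x_{i-1})-\max_i\rho(y_i;x_i)\Big)^+.\tag{2}$$

## 3 Bounds for PNS, PN, and PS

### 3.1 Bounding Assumptions

Let $\varepsilon(t;x,x')\in[0,1]$ be a given Borel function, symmetric in $x$ and $x'$.

**Assumption 3.1** ($\varepsilon$-monotonicity). For all $t\in T$ and $x,x'\in\Omega_X$,
$$\min\{\mathbb P(Y_x\in t,Y_{x'}\notin t),\ \mathbb P(Y_{x'}\in t,Y_x\notin t)\}\le\varepsilon(t;x,x').$$

The choice $\varepsilon\equiv0$ is equivalent to KKT Assumption 4.2 (Lemma A.2), and $\varepsilon\equiv1$ imposes nothing. Other choices can impose monotonicity only between nearby doses, only at some thresholds, or only approximately. We need no densities and no support condition.

**Definition 3.1** (Identified set). An SCM is *compatible* if it satisfies Assumptions 2.1 and 3.1 and $Y_x\sim\mu_x$ for every $x$. The *identified set* of a quantity is the set of its values over compatible SCMs. The quantity is *identified* if this set is a single point.

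**Remark.** KKT assume only $Y_x\perp\!\!\!\perp X\mid C$ for each $x$. This suffices below for every quantity that does not condition on $X$. It suffices for the others when $\varepsilon\equiv0$, because conditioning on $X=x'$ preserves the marginals and the null events. If $X=x'$ has probability zero, this is understood for a version of the conditional law in which the assumptions hold at $x'$.

### 3.2 A Distance between Threshold Events

Each $Y_x$ has a uniformly distributed *rank* $R_x$ with $\{Y_x\in t\}=\{R_x<\rho(t;x)\}$ almost surely (Lemma A.1). A *node* is a pair $p=(x,v)\in\Omega_X\times[0,1]$. It has *height* $h(p)=v$ and represents the event $A_p=\{R_x<v\}$. We write $[x,t]=(x,\rho(t;x))$ and $[x,y]=[x,(\prec y)]$. Thus $A_{[x,t]}=\{Y_x\in t\}$ almost surely.

**Definition 3.2** (Distance). The following pairs of nodes are joined by a *link*:

1. two nodes with the same treatment, with toll $0$;
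2. the nodes $[x,t]$ and $[x',t]$, with toll $\varepsilon(t;x,x')$;
3. a node of height $0$ or $1$ and any other node, with toll $0$.

A link traversed from $p$ to $q$ has length $(h(q)-h(p))^+$ plus its toll. The *distance* $d(p,q)$ is the infimum of the total length of a finite chain of links from $p$ to $q$.

A chain follows the conditional CDFs and moves from one to another at a common threshold. It pays for every rise in height and for every toll. The distance is not symmetric, and it depends only on $\rho$ and $\varepsilon$.

### 3.3 Bounding Theorem

**Theorem 3.1** (Sharp bounds on PoC). *Let $p=[x_1,y]$ and $q=[x_0,y]$. Under Assumptions 2.1 and 3.1, the identified set of $\mathrm{PNS}(y;x_0,x_1)$ is*
$$\big[(\rho(y;x_0)-\rho(y;x_1))^+,\ d(p,q)\big].$$
*Its width is $\min\{d(p,q),d(q,p)\}\le\varepsilon((\prec y);x_0,x_1)$. Dividing the interval by $1-\rho(y;x_1)$ or by $\rho(y;x_0)$, when positive, gives the identified set of PN or PS, respectively.*

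For $\varepsilon\equiv0$ the width is zero, and we recover (1).

**Example 3.1.** Let $\Omega_X=\{0,1\}$, let $Y$ be real with $\rho(\cdot;0)\ge\rho(\cdot;1)$, and let $\varepsilon\equiv0$. For $y_0\le s\le y_1$, the chain $[1,y_1]\to[1,s]\to[0,s]\to[0,y_0]$ has length $\rho(s;0)-\rho(s;1)$. The infimum over $s$ is the numerator of the upper bound of Chaoge et al. (2026, Proposition 1).

## 4 Variants of Probabilities of Causation

### 4.1 PNS with Multi-Hypothetical Terms and Evidence

Let $L$ and $H$ be finite nonempty sets of nodes, called *lower* and *upper* nodes. Put
$$E(L,H)=\bigcap_{q\in H}A_q\setminus\bigcup_{p\in L}A_p.$$
Every finite conjunction of threshold statements about potential outcomes has this form. In particular, $\mathrm{PNS}(\bar y;\bar x)=\mathbb P(E(L,H))$ for
$$L=\{[x_i,y_i]:1\le i\le P\},\qquad H=\{[x_{i-1},y_i]:1\le i\le P\}.$$
For evidence $X=x'$, $Y\in t'\setminus t$ with $\mu_{x'}(t'\setminus t)>0$, add $[x',t]$ to $L$, add $[x',t']$ to $H$, and divide by $\mu_{x'}(t'\setminus t)$. This covers both an atom $Y=y'$ and an interval of outcomes.

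Define
$$\theta(L,H)=\min_{p\in L,\,q\in H}d(p,q),\qquad \kappa(L)=\sup\mathbb P\Big(\bigcup_{p\in L}A_p\Big),\qquad \lambda(H)=\inf\mathbb P\Big(\bigcap_{q\in H}A_q\Big),$$
where the supremum and infimum range over compatible SCMs.

**Theorem 4.1** (Sharp bounds on the variants). *Under Assumptions 2.1 and 3.1, the identified set of $\mathbb P(E(L,H))$ is an interval with endpoints*
$$\big(\lambda(H)-\kappa(L)\big)^+\qquad\text{and}\qquad\theta(L,H).$$
*The upper endpoint is attained. The lower endpoint is attained whenever $\kappa(L)$ and $\lambda(H)$ are attained.*

The extrema $\kappa$ and $\lambda$ come from different SCMs, and each may use the whole tolerance $\varepsilon$. The proof combines these SCMs without increasing the tolerance.

To evaluate $\kappa$ and $\lambda$, we divide the population into classes within which ranks are preserved.

**Definition 4.1** (Split). A *split* is a finite family of universally measurable real functions $N_k$ on the nodes. They vanish at height $0$, sum to $h$, and satisfy
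$$\sum_k\big(N_k(q)-N_k(p)\big)^+\le d(p,q)\quad\text{for all }p,q.\tag{3}$$
By (3), $N_k$ has the same value $w_k$ at all nodes of height $1$. We call $w_k$ its *mass*.

We also adjoin two artificial treatments $\bot$ and $\top$, with $\rho(t;\bot)=0$ and $\rho(t;\top)=1$ for all $t$.

**Theorem 4.2** (Evaluation of the lower bound). *Under Assumptions 2.1 and 3.1, the following hold.*

**(A).** *For any $\varepsilon$ and any nodes, possibly equal,*
$$\kappa(\{p,p'\})=h(p)+d(p,p'),\qquad\lambda(\{q,q'\})=h(q)-d(q',q).$$

**(B).** *Let $\varepsilon\equiv0$. For a finite nonempty $S\subseteq\Omega_X\times T$, write $[S]=\{[x,t]:(x,t)\in S\}$. Let $a_S(t)$ and $b_S(t)$ be the maximum and minimum of $\rho(t;x)$ over $(x,t)\in S$, with values $0$ and $1$ if there is no such pair. Then*
$$\kappa([S])=\inf\sum_{j=1}^n\Big[\max\{\rho(t_j;z_{j-1}),a_S(t_j),\rho(t_j;z_j)\}-\rho(t_j;z_j)\Big],\tag{4}$$
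$$\lambda([S])=1-\inf\sum_{j=1}^n\Big[\rho(t_j;z_{j-1})-\min\{\rho(t_j;z_{j-1}),b_S(t_j),\rho(t_j;z_j)\}\Big].\tag{5}$$
*The infima range over all finite grids $t_1<\dots<t_n$ containing the cuts of $S$ and all $z_1,\dots,z_{n-1}\in\Omega_X\cup\{\bot,\top\}$. We set $z_0=z_n=\bot$ in (4) and $z_0=z_n=\top$ in (5).*

**(C).** *For any $\varepsilon$, $\kappa(\{p_1,\dots,p_m\})$ is the supremum of $w_1+\dots+w_m$ over splits $N_0,\dots,N_m$ with $N_i(p_i)=w_i$ for $i\ge1$. Likewise, $1-\lambda(\{q_1,\dots,q_m\})$ is this supremum over splits with $N_i(q_i)=0$ for $i\ge1$.*

*The extrema $\kappa$ and $\lambda$ are attained in (A) and (B).*

Part (A) gives explicit bounds, for every $\varepsilon$, on PNS with evidence and on PNS with two hypothetical terms. Part (B) gives explicit bounds on all the variants under KKT's monotonicity assumption. On finite domains, dynamic programming evaluates (4) and (5) in $O(|\Omega_X|^2|\Omega_Y|)$ steps.

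On finite domains, (C) is a linear program of polynomial size, since it suffices to impose (3) on links between nodes $[x,t]$ and to interpolate linearly in $v$. Polynomial-time union bounds of this kind go back to Boros et al. (2014). Mixtures of rank-preserving laws appear as extremal distributions in Natarajan et al. (2023).

### 4.2 Identification Theorem

The rank-preserving SCM, in which $R_x$ does not depend on $x$, is always compatible. It yields (2), so (2) is the only possible identification formula.

**Theorem 4.3** (Identification criterion). *Let $p^*$ be a highest node of $L$ and $q^*$ a lowest node of $H$. Under Assumptions 2.1 and 3.1, $\mathbb P(E(L,H))$ is identified if and only if at least one of the following holds:*

1. *$d(p,q)=0$ for some $p\in L$ and $q\in H$;*
2. *$d(q,q^*)=d(q^*,p^*)=d(p^*,p)=0$ for all $p\in L$ and $q\in H$.*

*Its value is then $(h(q^*)-h(p^*))^+$.*

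In the first case the assumptions rule out the event. In the second they force $A_p\subseteq A_{p^*}\subseteq A_{q^*}\subseteq A_q$ almost surely.

### 4.3 PNS with Evidence of Probability Zero

Let $L$ and $H$ describe the hypothetical terms only. By exogeneity, PNS with evidence $(y',x')$ equals
$$\pi(y')=\mathbb P(E(L,H)\mid Y_{x'}=y').$$
This function is defined up to $\mu_{x'}$-null sets. Section 4.1 covers the atoms of $\mu_{x'}$. For the remaining points, put $r_v=(x',v)$ and
$$\begin{aligned}
J_{\rm sure}&=\{v:\ d(r_v,p)=d(q,r_v)=0\text{ for all }p\in L,\ q\in H\},\\
J_{\rm poss}&=\{v:\ \min\{d(p,q),d(p,r_v),d(r_v,q)\}>0\text{ for all }p\in L,\ q\in H\}.
\end{aligned}$$

**Theorem 4.4** (Sharp bounds with point evidence). *Under Assumptions 2.1 and 3.1, the following hold.*

**(A).** *In every compatible SCM, for almost every non-atom $y'$, we have $\pi(y')=1$ if $\rho(y';x')\in J_{\rm sure}$, and $\pi(y')=0$ if $\rho(y';x')\notin J_{\rm poss}$.*

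**(B).** *Let $v\in J_{\rm poss}\setminus J_{\rm sure}$. There is $\delta>0$ such that, for every $s\in[0,1]$, some compatible SCM has $\pi(y')=s$ for almost every non-atom $y'$ with $|\rho(y';x')-v|<\delta$.*

Thus, given the exact value of a continuous outcome, PNS is known to be $0$, known to be $1$, or unrestricted. This holds for every $\varepsilon$ and every number of hypothetical terms.

## 5 Application to Additive Noise Models

**Model.** Let $Y$ be real and $\varepsilon\equiv0$. Suppose that $\rho(y;x)=F(y-g(x))$, where $F$ has a positive, continuous, unimodal density $f$. This specifies only the marginal laws of the potential outcomes. It includes Gaussian regression on a vector of treatments, and it satisfies KKT's support condition.

**Proposition 5.1.** *Let $p=[x,y]$ and $q=[x',y']$ with $y\le y'$. Then*
$$d(p,q)=\begin{cases}h(q)-h(p),&g(x')\le g(x),\\[2pt] \min\{\mu_x([y,y')),\ \mu_{x'}([y,y'))\},&g(x')>g(x),\end{cases}$$
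*and $d(q,p)=d(p,q)+h(p)-h(q)$. For arbitrary $y,y'$, it follows that $d([x,y],[x',y'])=0$ if and only if $y'\le y$ and $g(x')\ge g(x)$.*

**Corollary 5.1.** *If $P\ge2$, $g(x_0)<\dots<g(x_P)$, and $y_1<\dots<y_P$, then $\mathrm{PNS}(\bar y;\bar x)$ is not identified.*

**Results.** Take $\Omega_X=[0,4]$ and $\mu_x=\mathcal N(x,1)$. Theorems 4.1 and 4.2(A) give the following values, rounded to three decimals.

| $\bar x$ | $\bar y$ | Formula (2) | $\kappa$ | $\lambda$ | Identified set |
|---|---|---|---|---|---|
| $(0,1,2)$ | $(0.5,1.5)$ | $0.383$ | $0.550$ | $0.450$ | $[0,\ 0.383]$ |
| $(0,1,2)$ | $(0,2)$ | $0$ | $0.636$ | $0.364$ | $[0,\ 0.341]$ |
| $(0,2,4)$ | $(0.5,3.5)$ | $0.383$ | $0.375$ | $0.625$ | $[0.250,\ 0.625]$ |

Next consider $\mathrm{PNS}(0.5;0,1)$ with evidence $X=2$, $Y=y'$. KKT Theorem 5.1(B) gives $1$ for $1.5\le y'<2.5$ and $0$ otherwise. By Proposition 5.1, $J_{\rm sure}$ is empty and $J_{\rm poss}$ corresponds to $y'>0.5$. Hence every value in $[0,1]$ is possible when $y'>0.5$.

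**Relationship with KKT's theorems.** These examples contradict KKT Theorems 5.1–5.3 as stated under their Assumption 4.2. Their proofs use monotonicity of $f_Y$ in $U$ (their Assumption 4.3), which their Theorem 4.1 claims is equivalent. That equivalence is false. For example, let $Y_x=U_1+xU_2$, with $U_1$ Gaussian and $U_2$ independently uniform on $(0,1)$. This model satisfies their Assumption 4.2 and the support condition, but its trajectories cross. Our examples do not dispute their formulas under monotonicity of $f_Y$ in $U$.

**Treatments outside the query.** Now let $x=(b,\sigma)$ range over $\mathbb R\times(0,\infty)$, with $\mu_x=\mathcal N(b,\sigma^2)$ and $\varepsilon\equiv0$. Given $p=[x,y]$ and $q=[x',y']$, choose a treatment $z$ with scale $\sigma$ and $\rho(y;z)=h(p)$. As $\sigma\to\infty$, we have $\rho(y';z)\to h(p)$. The length of $p\to[z,y]\to[z,y']\to q$ therefore tends to $(h(q)-h(p))^+$, the least possible value. Theorem 4.3 then validates (2) for every query. In particular, each set in the table shrinks to a point, although the three marginals in the query are unchanged.

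## 6 Conclusion

We have given sharp bounds and a necessary and sufficient identification condition for the PoC of KKT, under any prescribed tolerance for violations of monotonicity. When $\varepsilon\not\equiv0$ and there are three or more lower or upper nodes, the lower bound is the value of a linear program, which is infinite-dimensional on infinite domains. We do not have a path formula in that case, although the upper bound and Theorems 4.3 and 4.4 remain explicit. Unmeasured confounding and statistical inference for the bounds are left for future work.

## References

- Arnold, S., Molchanov, I., and Ziegel, J. F. (2020). Bivariate distributions with ordered marginals. *J. Multivariate Anal.* 177.
- Bertsekas, D. P. and Shreve, S. E. (1978). *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press.
- Boros, E., Scozzari, A., Tardella, F., and Veneziani, P. (2014). Polynomially computable bounds for the probability of the union of events. *Math. Oper. Res.* 39.
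- Chaoge, J., Han, K., Liu, F., and Wu, P. (2026). Probabilities of causation for continuous outcomes: bounds and identification. arXiv:2605.01883.
- Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* 78.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Fredricks, G. A. and Nelsen, R. B. (2002). The Bertino family of copulas. In *Distributions with Given Marginals and Statistical Modelling*.
- Hashimoto, N., Kawakami, Y., and Tian, J. (2026). Bounds and identification of joint probabilities of potential outcomes and observed variables under monotonicity assumptions. *AISTATS*. arXiv:2602.18762.
- Hunter, D. (1976). An upper bound for the probability of a union. *J. Appl. Probab.* 13.
- Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.
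- Kawakami, Y., Kuroki, M., and Tian, J. (2024). Probabilities of causation for continuous and vector variables. *UAI*. arXiv:2405.20487.
- Koch, B. and Imai, K. (2026). A general framework for identifying the joint potential outcome distribution through support restrictions. arXiv:2611.31900.
- Li, A. and Pearl, J. (2024). Probabilities of causation with nonbinary treatment and effect. *AAAI*.
- McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.
- Mueller, S. and Pearl, J. (2023). Monotonicity: detection, refutation, and ramification. Technical report, UCLA.
- Natarajan, K., Padmanabhan, D., and Ramachandra, A. (2023). Distributionally robust optimization through the lens of submodularity. Preprint.
- Nutz, M. and Wang, R. (2022). The directional optimal transport. *Ann. Appl. Probab.* 32.
- Pearl, J. (1999). Probabilities of causation: three counterfactual interpretations and their identification. *Synthese* 121.
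- Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *J. Statist. Plann. Inference* 139.
- Shu, X. and Li, A. (2026). Unified sharp bounds on probabilities of causation. arXiv:2610.27398.
- Tian, J. and Pearl, J. (2000). Probabilities of causation: bounds and identification. *Ann. Math. Artif. Intell.* 28.
- Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.
- Zhang, C., Geng, Z., Li, W., and Ding, P. (2025). Identifying and bounding the probability of necessity for causes of effects with ordinal outcomes. *Biometrika* 112.

# Appendix

## A Additional Information on Ranks and Splits

We use three standard facts about standard Borel spaces (Bertsekas and Shreve, 1978, Chapter 7; Kallenberg, 2002, Lemma 3.22).

- **(M1)** The infimum of a Borel function over some of its variables, subject to Borel constraints, is universally measurable in the remaining variables.
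- **(M2)** Universal measurability is preserved by composition. For bounded functions, it is also preserved by integrating out one variable against a probability measure.
- **(M3)** A Borel kernel into a product space disintegrates into Borel kernels. Every Borel kernel is the law of a Borel function of its parameter and a uniform variable.

By (M1), $d$ is universally measurable. We freely append independent uniform variables to $U$.

The first lemma is the distributional transform (Rüschendorf, 2009) for a general total order.

**Lemma A.1.** *Let $Y_x\sim\mu_x$, and let $\xi$ be an independent uniform variable. Then $R_x=\rho(Y_x;x)+\xi\mu_x(\{Y_x\})$ is uniform, and $\{Y_x\in t\}=\{R_x<\rho(t;x)\}$ almost surely for each cut $t$. Moreover, there is a Borel map $\Psi$ such that $(R,\Psi(x,R,W))$ has the law of $(R_x,Y_x)$ for every $x$, whenever $R,W$ are independent uniform variables.*

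*Proof.* Order the pairs $(Y_x,\xi)$ lexicographically. Given the pair, $R_x$ is the probability that an independent copy is smaller. Independent copies are almost surely distinct. By exchangeability, $\mathbb E[R_x^n]=1/(n+1)$ for all $n$, so $R_x$ is uniform.

Since $t$ is an initial segment, $Y_x\in t$ implies $R_x\le\rho(t;x)$. These two events have the same probability, so they agree almost surely. The last assertion is (M3) applied to the law of $(R_x,Y_x)$. ∎

**Lemma A.2.** *KKT Assumption 4.2 is equivalent to Assumption 3.1 with $\varepsilon\equiv0$.*

*Proof.* We must pass from the cuts $(\prec y)$ to any cut $t$. Fix $x,x'$ and put $\nu=\mu_x+\mu_{x'}$. If $\nu(t^c)=0$, the condition at $t$ is trivial. Otherwise let $\nu'$ be the normalized restriction of $\nu$ to $t^c$.

For independent $Z_0,\dots,Z_n\sim\nu'$, we have $\mathbb P(Z_0\prec\min_{i\ge1}Z_i)\le1/(n+1)$. Hence some $y_n\notin t$ satisfies $\nu'((\prec y_n))\le1/(n+1)$. Then $t\subseteq(\prec y_n)$ and $\nu((\prec y_n)\setminus t)\to0$. The minimum in Assumption 3.1 at $t$ is therefore the limit of the minima at $(\prec y_n)$, which are zero. ∎

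**Lemma A.3.** *The distance satisfies $d(p,p)=0$, the triangle inequality, and*
$$d(p,q)-d(q,p)=h(q)-h(p),\tag{6}$$
$$(h(q)-h(p))^+\le d(p,q)\le\min\{h(q),1-h(p)\}.\tag{7}$$
*An SCM with marginals $\mu_x$ satisfies Assumption 3.1 if and only if*
$$\mathbb P(A_q\setminus A_p)\le d(p,q)\quad\text{for all }p,q.\tag{8}$$

*Proof.* The trivial chain gives $d(p,p)=0$. Concatenating chains gives the triangle inequality, and reversing them gives (6). The total rise of a chain is at least its net rise, which is the lower bound in (7). Chains through height $0$ or $1$ give the upper bound.

Since $\mathbb P(A_p)=h(p)$,
$$\mathbb P(A_q\setminus A_p)=(h(q)-h(p))^++\min\{\mathbb P(A_q\setminus A_p),\mathbb P(A_p\setminus A_q)\}.$$
The minimum vanishes on links of types 1 and 3. Thus Assumption 3.1 says exactly that $\mathbb P(A_q\setminus A_p)$ is at most the length of each link from $p$ to $q$. This follows from (8). It also implies (8), by the argument of Hunter's (1976) inequality: for any chain $p=p_0,\dots,p_n=q$,
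$$A_q\setminus A_p\subseteq\bigcup_j(A_{p_j}\setminus A_{p_{j-1}}).\qquad\blacksquare$$

The constraints (8) are linear in $\mathbb P$. Mixing two compatible SCMs by an independent coin therefore gives a compatible SCM. In particular, the identified set of $\mathbb P(E(L,H))$ is an interval.

**Lemma A.4.** *(i) In a compatible SCM, every finite partition $(\Gamma_k)$ of the values of $U$ gives a split $N_k(p)=\mathbb P(A_p\cap\Gamma_k)$, with masses $\mathbb P(\Gamma_k)$.*

*(ii) Every split satisfies $0\le N_k\le w_k$ and arises in this way from a compatible SCM.*

*Proof.* (i) We have $(N_k(q)-N_k(p))^+\le\mathbb P((A_q\setminus A_p)\cap\Gamma_k)$. Summing over $k$ and using (8) gives (3). Measurability follows from (M2).

(ii) If $v\le v'$, then $d((x,v'),(x,v))=0$. By (3), each $N_k(x,\cdot)$ is nondecreasing from $0$ to $w_k$. These functions sum to the identity, so they are continuous and $\sum_kw_k=1$.

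Draw a class $K$ with probabilities $w_k$, draw $V$ uniformly on $(0,w_K)$, and draw an independent uniform $W$. Set
$$R_x=\max\{v\in[0,1]:N_K(x,v)\le V\},\qquad Y_x=\Psi(x,R_x,W).$$
Then $\{R_x<v\}=\{V<N_K(x,v)\}$. This identity shows that $R_x$ is universally measurable in $(x,K,V)$. It also gives $\mathbb P(A_p,K=k)=N_k(p)$, so $R_x$ is uniform. By Lemma A.1, $Y_x\sim\mu_x$ with rank $R_x$.

Finally, $\mathbb P(A_q\setminus A_p)$ equals the left side of (3), so (8) holds. Take $U=(K,V,W)$ independent of $(X,C)$. At other covariate values, use the same construction with a single class. ∎

If $N_k(p)=w_k$, then class $k$ lies in $A_p$ almost surely. If $N_k(p)=0$, then it avoids $A_p$ almost surely. The split consisting of $h$ alone gives the rank-preserving SCM.

## B Proofs

### B.1 Proofs in Section 3

**Lemma B.1.** *The maximum of $\mathbb P(E(L,H))$ over compatible SCMs exists and equals $\theta=\theta(L,H)$.*

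*Proof.* For $p\in L$ and $q\in H$, we have $E(L,H)\subseteq A_q\setminus A_p$. By (8), its probability is at most $\theta$.

For attainment, we use the extension formula of McShane (1934):
$$N_1(r)=\min\Big\{\theta,\ \min_{p\in L}d(p,r)\Big\},\qquad N_0=h-N_1.$$
Fix $r,r'$ and let $\Delta_k=N_k(r')-N_k(r)$. The triangle inequality gives $-d(r',r)\le\Delta_1\le d(r,r')$. By (6),
$$\Delta_0\le h(r')-h(r)+d(r',r)=d(r,r').$$
By (7), $\Delta_0+\Delta_1\le d(r,r')$. Since $\Delta_0^++\Delta_1^+=\max\{0,\Delta_0,\Delta_1,\Delta_0+\Delta_1\}$, condition (3) holds.

By (7), both functions vanish at height $0$. If $h(r)=1$, then $d(p,r)=1-h(p)\ge\theta$ for all $p\in L$, so $w_1=\theta$. Finally, $N_1=0$ on $L$ and $N_1=\theta$ on $H$. In the SCM of Lemma A.4(ii), class $1$ therefore has mass $\theta$ and lies in $E(L,H)$. ∎

**Proof of Theorem 3.1.** We have $\mathrm{PNS}=\mathbb P(A_q\setminus A_p)\ge(h(q)-h(p))^+$, with equality in the rank-preserving SCM. Lemma B.1 gives the upper endpoint, and mixing gives the values between. The width follows from (6). The direct link between $p$ and $q$ bounds it by $\varepsilon((\prec y);x_0,x_1)$. By exogeneity, PN and PS are the multiples of PNS shown in (1). ∎

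### B.2 Proofs in Section 4

**Lemma B.2** (Combining two SCMs). *Suppose one compatible SCM has $\mathbb P(\bigcup_{p\in L}A_p)=\alpha_0$ and another has $\mathbb P(\bigcup_{q\in H}A_q^c)=\beta_0$. Then some compatible SCM has $\mathbb P(E(L,H))\le(1-\alpha_0-\beta_0)^+$.*

*Proof.* Choose $\alpha\in[0,\alpha_0]$ and $\beta\in[0,\beta_0]$ with $\alpha+\beta=\min\{1,\alpha_0+\beta_0\}$. Write $L=\{p_1,\dots,p_m\}$ and $H=\{q_1,\dots,q_n\}$. For an ordered pair of nodes $(p,q)$, let $\Delta^+N=(N(q)-N(p))^+$.

*Step 1: confine the classes for $L$ to ranks below $\alpha$.* In the first SCM, use an independent coin to choose disjoint events $\Gamma_i\subseteq A_{p_i}$ of total probability $\alpha$. Let $\Gamma_0$ be the remainder. The resulting split has $N_i(p_i)=w_i$ for $i\ge1$. Define
$$O_0=N_0,\qquad N_i'=(O_{i-1}+N_i)\wedge w_i,\qquad O_i=(O_{i-1}+N_i-w_i)^+\quad(1\le i\le m).$$
Then $N_i\le N_i'\le w_i$, so $N_i'(p_i)=w_i$. Since $N_j\le w_j$, induction gives $O_i=(N_0+\sum_{j=1}^i(N_j-w_j))^+$. Hence $O_m=(h-\alpha)^+$ and
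$$\sum_iN_i'=h\wedge\alpha.$$

The maps $s\mapsto s\wedge w_i$ and $s\mapsto(s-w_i)^+$ are nondecreasing and sum to $s$. Therefore
$$\Delta^+N_i'+\Delta^+O_i=\Delta^+(O_{i-1}+N_i)\le\Delta^+O_{i-1}+\Delta^+N_i.$$
This is an instance of the contraction principle of Crandall and Tartar (1980). Summing over $i$ gives
$$\sum_i\Delta^+N_i'\le d(p,q).\tag{9}$$

*Step 2: confine the classes for $H$ to ranks above $1-\beta$.* In the second SCM, choose disjoint events $\tilde\Gamma_j\subseteq A_{q_j}^c$ whose probabilities $\tilde w_j$ sum to $\beta$. Let $\tilde\Gamma_0$ be the remainder. The functions $M_j(p)=\mathbb P(A_p^c\cap\tilde\Gamma_j)$ sum to $1-h$ and satisfy
$$\sum_j(M_j(p)-M_j(q))^+\le d(p,q).$$
Apply the recursion of Step 1 to them, obtaining $M_1',\dots,M_n'$, and put $N_j''=\tilde w_j-M_j'$. The calculations of Step 1, with the pair of nodes reversed, give $N_j''\ge0$, $N_j''(q_j)=0$, and
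$$\sum_jN_j''=(h-1+\beta)^+,\qquad\sum_j\Delta^+N_j''\le d(p,q).\tag{10}$$

*Step 3: combine the classes.* Consider the functions $N_i'$, the functions $N_j''$, and
$$N^{\rm mid}=h\wedge(1-\beta)-h\wedge\alpha.$$
They vanish at height $0$ and sum to $h$. We check (3). Exchanging $p$ and $q$ changes both sides of (3) by the same amount, by (6). We may therefore assume $h(q)\le h(p)$. Then $\Delta^+N^{\rm mid}=0$, since $\alpha\le1-\beta$.

- If $h(p)\ge\alpha$, then $N_i'(p)=w_i$ for every $i$. All the terms $\Delta^+N_i'$ vanish, and (10) gives (3).
- If $h(p)<\alpha$, then $h(q)<1-\beta$, so $N_j''(q)=0$ for every $j$. All the terms $\Delta^+N_j''$ vanish, and (9) gives (3).

Thus the combined family is a split. In its SCM, the class of $N_i'$ lies in $A_{p_i}$, and the class of $N_j''$ avoids $A_{q_j}$. Only the middle class, of mass $1-\alpha-\beta$, can contribute to $E(L,H)$. ∎

**Proof of Theorem 4.1.** The identified set is an interval, and Lemma B.1 gives its upper endpoint. Every compatible SCM satisfies
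$$\mathbb P(E(L,H))\ge\mathbb P\Big(\bigcap_{q\in H}A_q\Big)-\mathbb P\Big(\bigcup_{p\in L}A_p\Big)\ge\lambda(H)-\kappa(L).$$
Applying Lemma B.2 with $\alpha_0\to\kappa(L)$ and $\beta_0\to1-\lambda(H)$ shows that the infimum is $(\lambda(H)-\kappa(L))^+$. If both extrema are attained, apply the lemma to SCMs attaining them. ∎

For the next two lemmas let $\varepsilon\equiv0$. Let $\tau(S)$ denote the right side of (4), so that $\tau(\emptyset)=0$. For $e=(x,t)$, write $\rho(e)=\rho(t;x)$ and $S+e=S\cup\{e\}$.

**Lemma B.3.** *Every compatible SCM satisfies $\mathbb P(\bigcup_{p\in[S]}A_p)\le\tau(S)$. Moreover, $\max_{e\in S}\rho(e)\le\tau(S)\le1$.*

*Proof.* Interpret $\{Y_\bot\in t\}$ as the empty event and $\{Y_\top\in t\}$ as the sure event. Fix a grid and treatments as in (4), and put
$$D_j=\{Y_{z_{j-1}}\in t_j\}\cup\{Y_{z_j}\in t_j\}\cup\bigcup_{(x,t_j)\in S}\{Y_x\in t_j\}.$$
The events in this union are nested almost surely. The $j$th summand of (4) is therefore $\mathbb P(D_j\setminus\{Y_{z_j}\in t_j\})$.

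Consider a subject in some $D_j$, and take the largest such $j$. If $j<n$, then $Y_{z_j}\notin t_j$, since otherwise the subject would lie in $D_{j+1}$. If $j=n$, the same holds because $z_n=\bot$. The events $D_j\setminus\{Y_{z_j}\in t_j\}$ thus cover $\bigcup_{p\in[S]}A_p$, which proves the first claim.

Applying the first claim to the rank-preserving SCM gives $\tau(S)\ge\max_e\rho(e)$. Choosing $z_1=\dots=z_{n-1}=\top$ gives $\tau(S)\le1$. ∎

**Lemma B.4.** *The function $\tau$ is nondecreasing and submodular:*
$$\tau(S\cup S')+\tau(S\cap S')\le\tau(S)+\tau(S').$$

*Proof.* Monotonicity is immediate from (4). For submodularity we use a lattice argument in the manner of Topkis (1978).

Take admissible choices $z$ for $S$ and $z'$ for $S'$. Inserting a new cut into a grid, with the same treatment on both sides, adds a zero summand. We may therefore assume that the two grids agree.

For $1\le j<n$, put $l_j=\rho(t_j;z_j)$ and $r_j=\rho(t_{j+1};z_j)$. Put $r_0=l_n=0$ and $a_j=a_S(t_j)$. The sum in (4) is
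$$Q(l,r,a)=\sum_{j=1}^n\big[\max\{r_{j-1},a_j,l_j\}-l_j\big].$$
It is nonincreasing in $l$ and nondecreasing in $r$ and $a$. Define $l',r',a'$ from $z'$ and $S'$ in the same way.

For $S\cup S'$, choose at each step whichever of $z_j,z_j'$ has the larger $l$-value. For $S\cap S'$, choose whichever has the smaller $r$-value. The monotonicity of $Q$ gives
$$\tau(S\cup S')\le Q(l\vee l',r\vee r',a\vee a'),\qquad\tau(S\cap S')\le Q(l\wedge l',r\wedge r',a\wedge a').$$
Let $m_j$ and $m_j'$ be the maxima in $Q(l,r,a)$ and $Q(l',r',a')$. The $j$th maximum in the first bound is $m_j\vee m_j'$, and in the second it is at most $m_j\wedge m_j'$. The subtracted terms add up to $l_j+l_j'$. The two bounds therefore sum to at most $Q(l,r,a)+Q(l',r',a')$. Taking infima proves the claim. ∎

**Proof of Theorem 4.2.** For (A), write
$$\mathbb P(A_p\cup A_{p'})=h(p)+\mathbb P(A_{p'}\setminus A_p),\qquad\mathbb P(A_q\cap A_{q'})=h(q)-\mathbb P(A_q\setminus A_{q'}),$$
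and apply Lemma B.1.

For (C), apply Lemma A.4(i) to $\Gamma_i=A_{p_i}\setminus\bigcup_{j<i}A_{p_j}$ and the remainder $\Gamma_0$. This shows that $\kappa$ is at most the stated supremum. Lemma A.4(ii) gives the reverse inequality. The argument for $\lambda$ uses the events $A_{q_i}^c$.

For (B), reversing the order of $\Omega_Y$ replaces cuts by their complements and turns (4) into (5). By Lemma B.3, it remains to construct an SCM attaining $\tau(S)$. We choose the class masses by the greedy rule of Edmonds (1970). Enumerate $S=\{e_1,\dots,e_m\}$, and put
$$S_i=\{e_1,\dots,e_i\},\qquad w_i=\tau(S_i)-\tau(S_{i-1}),\qquad G_i(e)=\tau(S_i+e),$$
with $S_0=\emptyset$.

*Step 1: monotonicity on pairs $(x,t)$.* For $e=(x,t)$ and $e'=(x',t')$, write $e\sqsubseteq e'$ if either $x=x'$ and $t\le t'$, or $t=t'$ and $\rho(e)\le\rho(e')$. In either case
$$\tau(\{e,e'\})=\tau(\{e'\})=\rho(e').$$
The lower bounds follow from Lemma B.3. For the upper bounds, use only the cuts involved, with $z_1=x$ when $t<t'$. In particular, $G_0(e)=\rho(e)$.

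For any finite $S'$, Lemma B.4 applied to $S'+e'$ and $\{e,e'\}$ now gives $\tau(S'+e+e')=\tau(S'+e')$. Hence $G_i(e)\le G_i(e')$. Applying Lemma B.4 to $S_i+e$ and $S_{i-1}+e+e'$ gives
$$G_i(e')+G_{i-1}(e)\le G_i(e)+G_{i-1}(e').\tag{11}$$
Iterating (11) down to $G_0$, we obtain
$$0\le G_i(e')-G_i(e)\le\rho(e')-\rho(e)\qquad(e\sqsubseteq e').\tag{12}$$

*Step 2: extension to all nodes.* Define
$$\hat G_i(x,v)=\inf_{t\in T}\big[G_i(x,t)+(v-\rho(t;x))^+\big].$$
After substituting (4), this is an infimum of Borel functions as in (M1), so it is universally measurable. It is nondecreasing in $v$. By (12), $\hat G_i([x,t])=G_i(x,t)$. Also $\hat G_0(x,v)=\inf_t\max\{\rho(t;x),v\}=v$, because $\emptyset\in T$.

We claim that, for $v\le v'$,
$$\hat G_i(x,v')+\hat G_{i-1}(x,v)\le\hat G_i(x,v)+\hat G_{i-1}(x,v').\tag{13}$$
Let $t$ and $t'$ be candidates in the first and second infima on the right. If $t\le t'$, use $t'$ and $t$, in that order, on the left, and apply (11). If $t'<t$, use $t$ and $t'$ on the left. The terms involving $G$ then agree, and convexity of the positive part gives
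$$(v'-\rho(t;x))^++(v-\rho(t';x))^+\le(v-\rho(t;x))^++(v'-\rho(t';x))^+.$$
Taking infima proves (13).

*Step 3: the split.* Put
$$N_i=\hat G_{i-1}-\hat G_i+w_i\quad(1\le i\le m),\qquad N_0=\hat G_m-\tau(S).$$
These functions sum to $\hat G_0=h$. At the nodes $[x,\emptyset]$ we have $\hat G_i=\tau(S_i)$, so they all vanish. At the nodes $[x,\Omega_Y]$ we have $\hat G_i=1$ by Lemma B.3, so $N_i=w_i$ and $N_0=1-\tau(S)$.

Let $p,q$ be linked, with $h(p)\le h(q)$. Then $N_k(p)\le N_k(q)$ for every $k$:

- For links of type 1, use (13) and the monotonicity of $\hat G_m$.
- For links of type 2, use (11) and (12).
- For links of type 3, use the first case and the values at heights $0$ and $1$.

On every link, the left side of (3) therefore equals the length of the link. That side is subadditive along chains, so (3) holds for all pairs.

Finally, at the node of $e_i$ we have $\hat G_{i-1}=\hat G_i=\tau(S_i)$, so $N_i=w_i$ there. In the SCM of Lemma A.4(ii), classes $1,\dots,m$ lie in $\bigcup_{p\in[S]}A_p$. Their total mass is $\tau(S)$. ∎

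**Proof of Theorem 4.3.** The rank-preserving SCM gives the value $(h(q^*)-h(p^*))^+$. By (8), condition 1 forces the probability to be zero. Condition 2 forces $A_p\subseteq A_{p^*}\subseteq A_{q^*}\subseteq A_q$ almost surely for all $p\in L$ and $q\in H$, so the probability is $h(q^*)-h(p^*)$.

Conversely, suppose the probability is identified and condition 1 fails. Theorem 4.1 gives
$$0<\theta(L,H)=h(q^*)-h(p^*)=\lambda(H)-\kappa(L).$$
By Theorem 4.2(A), for all $p\in L$ and $q\in H$,
$$\kappa(L)\ge h(p^*)+d(p^*,p),\qquad\lambda(H)\le h(q^*)-d(q,q^*).$$
Hence $d(p^*,p)=d(q,q^*)=0$. Choose $p,q$ attaining $\theta(L,H)$. The triangle inequality gives $d(p^*,q^*)\le d(p,q)=h(q^*)-h(p^*)$. By (6), $d(q^*,p^*)=0$. ∎

**Proof of Theorem 4.4.** Write $E=E(L,H)$ and $R=R_{x'}$. When $Y_{x'}$ is not an atom, $R=\rho(Y_{x'};x')$. For every node $p$, the triangle inequality shows that $d(p,r_v)$ is nondecreasing in $v$, that $d(r_v,p)$ is nonincreasing, and that both are continuous.

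(A). If $J_{\rm sure}$ is nonempty, it is a closed interval $[a,b]$. By (8), $\mathbb P(A_p,R\ge a)=0$ for $p\in L$ and $\mathbb P(A_q^c,R<b)=0$ for $q\in H$. Thus $E$ holds almost surely on $\{R\in J_{\rm sure}\}$.

If $\theta(L,H)=0$, then $E$ is null, and the second assertion follows. Otherwise $J_{\rm poss}=\{v:a'<v<b'\}$, where
$$a'=\max\{v:\min_{p\in L}d(p,r_v)=0\},\qquad b'=\min\{v:\min_{q\in H}d(r_v,q)=0\}.$$
By (8), $\mathbb P(E,R<a')=\mathbb P(E,R\ge b')=0$.

(B). By (7), $0<v<1$. For small $\delta>0$, the event $I=\{v-\delta\le R<v+\delta\}$ has probability $2\delta=d(r_{v-\delta},r_{v+\delta})$. Apply Lemma B.1 to
$$E\cap I=E\big(L\cup\{r_{v-\delta}\},\ H\cup\{r_{v+\delta}\}\big).$$
Since $v\in J_{\rm poss}$, all the other distances in the minimum stay bounded away from zero as $\delta\to0$. For small $\delta$, the maximal probability is therefore $2\delta$. In an SCM attaining it, $E$ holds almost surely on $I$.

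Since $v\notin J_{\rm sure}$, either $d(r_v,p)>0$ for some $p\in L$, or $d(q,r_v)>0$ for some $q\in H$. Apply Lemma B.1 to $A_p\cap I$ in the first case and to $A_q^c\cap I$ in the second. The maximal probabilities are, respectively,
$$\min\{2\delta,d(r_{v-\delta},p)\}\qquad\text{and}\qquad\min\{2\delta,d(q,r_{v+\delta})\}.$$
The relevant one equals $2\delta$ for small $\delta$. In an SCM attaining it, $E$ fails almost surely on $I$.

Both SCMs give $Y_{x'}$ the law $\mu_{x'}$. Mixing them with weights $s$ and $1-s$ proves (B). ∎

### B.3 Proofs in Section 5

**Proof of Proposition 5.1.** If $g(x')\le g(x)$, the chain $p\to[x,y']\to q$ never descends, and (7) gives the result.

Suppose $g(x')>g(x)$. The chains through $[x,y']$ and through $[x',y]$ have lengths $\mu_x([y,y'))$ and $\mu_{x'}([y,y'))$. We show that every chain is at least as long as one of these two. A chain through height $0$ has length at least $h(q)\ge\mu_{x'}([y,y'))$. A chain through height $1$ has length at least $1-h(p)\ge\mu_x([y,y'))$.

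For any other chain, follow the coordinate $u=F^{-1}(h)$. Let $u_p,u_q$ be its first and last values, and let $a,b$ be its smallest and largest values. Links of type 1 change $u$ and the threshold by the same amount. Links of type 2 keep the threshold fixed. The total rise in $u$ is therefore at least $\ell=y'-y$.

Let $n(u)$ count the ascending links that cover $u$. The chain has length $\int nf$, and $\int n\ge\ell$. Moreover, $n$ vanishes outside $[a,b]$, and $n\ge1$ almost everywhere on $(a,u_q)$ and on $(u_p,b)$. By unimodality, at least one of the following holds:

1. $f\ge f(a)$ on $[a,b]$ and $f\le f(a)$ on $(-\infty,a]$;
2. $f\ge f(b)$ on $[a,b]$ and $f\le f(b)$ on $[b,\infty)$.

In the first case,
$$\int nf\ \ge\ \int_a^{u_q}(f-f(a))+\ell f(a)\ \ge\ \int_{u_q-\ell}^{u_q}f\ =\ \mu_{x'}([y,y')).$$
In the second case, the same calculation on $(u_p,b)$ gives $\int nf\ge\int_{u_p}^{u_p+\ell}f=\mu_x([y,y'))$. This proves the formula for $d(p,q)$, and (6) gives $d(q,p)$.

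For the last assertion, note that $d(p,q)>0$ whenever $y<y'$. For $y\le y'$, the reverse distance $d(q,p)$ is zero if $g(x')\le g(x)$. Otherwise it equals $\min_{s\in\{y,y'\}}\{\rho(s;x)-\rho(s;x')\}$, which is positive. ∎

**Proof of Corollary 5.1.** By Proposition 5.1, $d([x_i,y_i],[x_{j-1},y_j])=0$ would require both $j\le i$ and $j-1\ge i$. Hence condition 1 of Theorem 4.3 fails. Also, $d([x_i,y_i],[x_j,y_j])=0$ requires $i=j$. Since $P\ge2$, condition 2 fails as well. ∎
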